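\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ev}{\mathfrak{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\newtheorem{proposition}{Proposition}[subsection]
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title[Efficient Averaging in a Time-Varying Environment]
{Efficient Averaging of Semimartingale Stochastic Approximation
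Procedures in an Unknown Nonrandom Time-Varying Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Robbins--Monro type SDE in $\R^d$ with gain $\alpha(1+K_t)^{-r}$,
$1/2<r<1$, is considered in discrete or continuous time. Its solution
is assumed to converge to a fixed root. The slope and the noise
covariance at the root are unknown, nonrandom, bounded and uniformly
positive. Otherwise they are arbitrary measurable functions of time.
Under local smoothness and third moment conditions, one nonlinear
correction of the Polyak average is shown to be asymptotically normal,
after studentization, in every such environment. Its covariance is
asymptotically at most $J(\Pi)^{-1}$, where $\Pi$ is a limiting
empirical law of the environment on the relaxation scale of the
procedure and $J(\Pi)$ is a Fisher information rate. For linear
equations with Gaussian noise this is exactly the minimax covariance
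over the environments with limiting law $\Pi$. If the limiting laws
have zero entropy and the environment does not oscillate faster than
the relaxation scale, the estimator attains the Cram\'er--Rao bound of
the Gaussian model with known environment. For positive entropy the
minimax covariance can be strictly larger.
\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\setcounter{section}{-1}
\numberwithin{equation}{section}
\section{Introduction}

The method of Robbins and Monro \cite{RM} finds the root $\theta$ of a
function observed with noise. If the Jacobian at the root is $-A$ and
the noise covariance there is $\Sigma$, the benchmark for the
asymptotic covariance is $(A^\top\Sigma^{-1}A)^{-1}$. Ruppert
\cite{Ru} and Polyak (see \cite{PJ}) showed that it can be attained
without knowing $A$ or $\Sigma$: one uses a slowly decreasing gain and
averages the iterates. The benchmark is locally minimax \cite{DR}, and
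the theory now covers Markovian noise \cite{BCDKM}, \cite{LM}. In
these results the mean field does not change with time, so one matrix
$A$ governs the limit.

Lazrieva, Sharia and Toronjadze \cite{LST} treat stochastic
approximation as a semimartingale SDE whose coefficients are random
fields. In Section~3 of their paper the slope and the noise level are
general functions of time. For scalar continuous procedures they
construct a weighted average which is asymptotically normal. Its
weights are computed from the slope, so the slope has to be known.
This leaves two questions. What is the best accuracy with which the
root can be recovered from the iterates when the slope and the noise
vary in an unknown way? Can one rule attain it, whatever the variation
is? We answer both questions for bounded, uniformly positive,
nonrandom coefficients, with no regularity in time.

On a stochastic basis $(\Omega,\cF,(\cF_t)_{t\ge0},\mathbf P)$ with
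the usual conditions we are given:
\begin{enumerate}
\item[a)] a nonrandom right-continuous increasing function $K$ with
$K_0=0$, $\Delta K\le1$, $K_\infty=\infty$, and the gain
$\gamma_t=\alpha(1+K_t)^{-r}$, where $\alpha>0$ and $1/2<r<1$;
\item[b)] a predictable random field $H_t(u)\in\R^d$, $u\in\R^d$;
\item[c)] a locally square integrable martingale $m$ in $\R^d$ with
$d\langle m\rangle_t=\Sigma^m_t\,dK_t$. It may depend on the solution,
as the line integral $\int M(dt,z_{t-})$ of \cite{LST} does.
\end{enumerate}
Let $z$ solve the Robbins--Monro type SDE
\begin{equation}\label{sde}
 z_t=z_0+\int_0^t\gamma_uH_u(z_{u-})\,dK_u+\int_0^t\gamma_u\,dm_u .
\end{equation}
The clock $K_t=\lfloor t\rfloor$ gives the classical algorithm. We
write $|\cdot|$ for Euclidean and operator norms and $\preceq$ for the
order of symmetric matrices. The following conditions are imposed,
with some $\theta\in\R^d$ and $\kappa\ge1$.

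\smallskip
\noindent(E) $A_t$ and $\Sigma_t$ are nonrandom Borel matrix
functions, called the \emph{environment}, and
\[
 |A_t|\le\kappa,\qquad A_t+A_t^\top\succeq2\kappa^{-1}\Id,\qquad
 \kappa^{-1}\Id\preceq\Sigma_t\preceq\kappa\,\Id .
\]

\noindent(L) On the predictable set $\{|z_{t-}-\theta|\le1/\kappa\}$,
\[
 |H_t(z_{t-})+A_t(z_{t-}-\theta)|\le\kappa|z_{t-}-\theta|^2,\qquad
 |\Sigma_t^m-\Sigma_t|\le\kappa|z_{t-}-\theta|,
\]
and the compensator of $\sum|\Delta m|^3$ has density at most $\kappa$
with respect to $K$.

\smallskip
\noindent(C) $z_t\to\theta$ almost surely.

\smallskip
The statistician observes $z$ and knows only $K$, $\alpha$ and $r$. If
the environment were known, the equation linear and the noise
Gaussian, the Fisher information about $\theta$ would be
\begin{equation}\label{It}
 I_t=\int_0^tA_u^\top\Sigma_u^{-1}A_u\,dK_u .
\end{equation}

The paper has three parts.

In Section 1 the environment is viewed in the internal time
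$\int\gamma\,dK$, in which the procedure relaxes at unit rate. Its
empirical laws $\Pi_t$ always have limit points, and these are
stationary. To a stationary law $\Pi$ we attach a matrix $J(\Pi)$, the
Fisher information rate for the centre of an Ornstein--Uhlenbeck
process whose coefficients are hidden and have law $\Pi$.
Theorem~\ref{t-var} shows that this rate exists and is exhausted by
odd estimating functions of finite range. Theorem~\ref{t-zero} shows
that hiding the coefficients loses nothing if $\Pi$ has zero entropy.

In Section 2 we construct a corrected average $\wh\theta_t$ and a
matrix $\wh V_t$. Theorem~\ref{t-main} states that under (E), (L),
(C),
\[
 K_t^{1/2}\,\wh V_t^{-1/2}(\wh\theta_t-\theta)
 \stackrel{d}{\to}N(0,\Id),
\]
and that $\wh V_t$ is asymptotically at most $J(\Pi)^{-1}$ along any
sequence of times on which $\Pi_t\to\Pi$.

In Section 3 we prove that for linear Gaussian equations no estimator
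does better on the whole class of environments with $\Pi_t\to\Pi$,
even if $\Pi$ is known (Theorem~\ref{t-minimax}). We then give
conditions for
$I_t^{1/2}(\wh\theta_t-\theta)\stackrel{d}{\to}N(0,\Id)$. It is enough
that the total variation of $(A,\Sigma)$ on $[0,t]$ be
$o(K_t^{1-r})$. The examples show that $\wh\theta$ can improve on the
Polyak average by an arbitrarily large factor. It can also improve on
the weighted average of \cite{LST}, although that average uses the
true slope.

Several ideas come from earlier work. That a centre of symmetry can be
estimated adaptively goes back to Stein \cite{Stein} and Stone
\cite{Stone}. Replacing an arbitrary nuisance sequence by its
empirical law is Robbins' compound decision idea \cite{Rob}. The
closest result known to us is that of Bickel and Klaassen \cite{BK},
who treat location with independent, non-identically distributed
symmetric errors. Competing with all sliding-window rules on an
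individual sequence is the approach of universal denoising
\cite{DUDE}. The estimator is a one-step version of the generalized
method of moments \cite{Han}, with trigonometric moments as in
\cite{FM}. The use of zero entropy follows Furstenberg's treatment of
filtering \cite{Fur}.

The results have the following limits. The minimax bound concerns
estimators based on the given procedure \eqref{sde}, not other
designs. The environment may not react to the iterates. The estimator
is computed from stored iterates, and the number of its estimating
functions grows at a rate obtained by a diagonal argument, which we do
not make explicit.

\numberwithin{equation}{subsection}
\section{The Information Rate of an Environment}

\subsection{Notation and preliminaries}

Put
\begin{gather*}
 s_t=\int_0^t\gamma_u\,dK_u,\qquad \tau(s)=\inf\{t:s_t\ge s\},\\
 N=\lfloor s_t\rfloor,\qquad w_j=\gamma_{\tau(j)}^{-1/2},\qquad
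 p=\frac{r}{2(1-r)}>\frac12 .
\end{gather*}
Since $s_t\sim\alpha K_t^{1-r}/(1-r)$, we have
\begin{equation}\label{scales}
 w_j\sim\mathrm{const}\cdot j^{p},\quad
 \sum_{j=1}^Nw_j^2\sim K_t,\quad
 w_N^2=O(K_t/N),\quad N=o(K_t^{1/2}).
\end{equation}

Let $\cE_\kappa$ be the set of measurable functions
$\ev=(A(s),\Sigma(s))_{s\in\R}$ which obey the bounds in (E), with the
weak-$*$ topology of $L^\infty(\R)$. It is compact and metrizable, and
the shift $T\ev=\ev(\cdot+1)$ is a homeomorphism. We identify the
environment of \eqref{sde} with the element
$\ev(s)=(A_{\tau(s)},\Sigma_{\tau(s)})$, extended by $(\Id,\Id)$ for
$s\le0$, and define
\[
 \Pi_t=\sum_{j=1}^Nw_j^2\,\delta_{T^j\ev}\Big/\sum_{j=1}^Nw_j^2 .
\]
The weak limit points of $\Pi_t$ as $t\to\infty$ are called the
\emph{local laws} of the environment. They exist by compactness and
are $T$-invariant by \eqref{scales}. For any law $\Pi$ on
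$\cE_\kappa$ put
\[
 I(\Pi)=\int\!\!\int_0^1A(s)^\top\Sigma(s)^{-1}A(s)\,ds\,\Pi(d\ev).
\]
A change of variables in \eqref{It} gives
\begin{equation}\label{ItPi}
 I_t/K_t=I(\Pi_t)+o(1).
\end{equation}
For $c\in\R^d$ we have
$c^\top A^\top\Sigma^{-1}Ac=\sup_b(2b^\top Ac-b^\top\Sigma b)$. Hence
$c^\top I(\Pi)c$ is lower semicontinuous in $\Pi$.

Now let $\Pi$ be $T$-invariant. In the \emph{stationary model} $\ev$
has law $\Pi$, $W$ is an independent two-sided Brownian motion in
$\R^d$, and
\[
 x_s=\int_{-\infty}^s\Phi(s,u)\,dM_u,\qquad
 dM_u=\Sigma(u)^{1/2}dW_u,
\]
where $\partial_s\Phi(s,u)=-A(s)\Phi(s,u)$ and $\Phi(u,u)=\Id$. Given
$\ev$, the process $x$ is centred, Gaussian and Markov, and
$dx=-Ax\,ds+dM$. With $P_s=P_s(\ev)=\Cov(x_s\mid\ev)$,
\begin{equation}\label{Pbounds}
 |\Phi(s,u)|\le e^{-(s-u)/\kappa},\qquad
 \frac1{2\kappa^2}\Id\preceq P_s\preceq\frac{\kappa^2}2\Id .
\end{equation}
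Weak-$*$ convergence of $\ev$ implies locally uniform convergence of
$\Phi$, by the Arzel\`a--Ascoli theorem and uniqueness for the linear
equation. So the conditional covariances of $x$ are continuous in
$\ev$.

\begin{lemma}\label{l-cor}
Fix $\ev$. If $F$ and $F'$ are centred square integrable functions of
$(x_s)_{s\le u}$ and $(x_s)_{s\ge u+g}$ respectively, their
correlation is at most $\kappa^2e^{-g/\kappa}$ in absolute value.
Consequently there is $C_0=C_0(\kappa)$ such that, for any square
integrable functions $F_j$ of $(x_s)_{j\le s\le j+1}$,
\begin{equation}\label{C0}
 \Var\Big(\sum_jF_j\Bigm|\ev\Big)\le C_0\sum_j\Var(F_j\mid\ev).
\end{equation}
\end{lemma}

\begin{proof}
The maximal correlation of two jointly Gaussian families equals their
maximal linear correlation \cite{KR}. By the Markov property the
latter is $|P_{u+g}^{-1/2}\Phi(u+g,u)P_u^{1/2}|$. Apply
\eqref{Pbounds}, and sum over lags to get \eqref{C0}.
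\end{proof}

For an integer $L\ge1$ let $\cO_L=\sigma(x_s,\ 0\le s\le L)$ and
\[
 S_L=\int_0^LA^\top\Sigma^{-1}dM,\qquad
 \ol S_L=P_0^{-1}x_0+S_L,\qquad
 \cI_L=\Cov\big(\E[\ol S_L\mid\cO_L]\big).
\]
Here $\ol S_L$ is the score for a constant shift of the path on
$[0,L]$ when $\ev$ is known. Thus $\cI_L$ is the Fisher information
for this shift when $\ev$ is hidden. Since
$\partial_u\Phi(v,u)=\Phi(v,u)A(u)$, for $0\le v\le L$ we have
\begin{equation}\label{unit}
 \E[x_v\ol S_L^{\,\top}\mid\ev]
 =\Phi(v,0)+\int_0^v\Phi(v,u)A(u)\,du=\Id .
\end{equation}

\subsection{Variational representation}

A \emph{test function} of a path $y:[0,\infty)\to\R^d$ is
\[
 f(y)=\sin\ell(y),\qquad \ell(y)=\sum_k\omega_k^\top y(v_k),
\]
where the sum is finite and $\omega_k\in\R^d$, $v_k\ge0$ are rational.
Its \emph{range} is $\lceil\max v_k\rceil$. Its derivative along
constant shifts is the row
$\partial f(y)=\cos\ell(y)\sum_k\omega_k^\top$. Enumerate the test
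functions, beginning with the sines of the $d$ coordinates of $y(0)$.
For $n\ge d$ let $f^n$ be the column of the first $n$ of them. In the
stationary model put
\begin{gather*}
 D_n=\E\,\partial f^n(x),\qquad
 \Gamma_n=\sum_{k\in\mathbb Z}\E f^n(x)f^n(x_{k+\cdot})^\top,\\
 \Lambda_n=(\Gamma_n+n^{-1}\Id)^{-1}D_n,\qquad
 J_n=\Lambda_n^\top D_n .
\end{gather*}
Test functions are odd, so they are centred given $\ev$. The series
therefore converges by Lemma~\ref{l-cor}, with no mixing assumption on
$\Pi$. Note that
\begin{equation}\label{Jn}
 c^\top J_nc=\max_{\lambda\in\R^n}
 \big(2\lambda^\top D_nc-\lambda^\top\Gamma_n\lambda
 -n^{-1}|\lambda|^2\big),
\end{equation}
so $J_n$ increases with $n$. The matrix $D_d$ is diagonal with
positive entries, hence $J_n\succ0$.

\begin{theorem}\label{t-var}
For every $T$-invariant law $\Pi$ on $\cE_\kappa$ the limit
$J(\Pi)=\lim_{L\to\infty}\cI_L/L$ exists, and
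\[
 J(\Pi)=\lim_{n\to\infty}J_n,\qquad 0\prec J(\Pi)\preceq I(\Pi).
\]
Moreover, the matrices
$V^n(\Pi)=J_n^{-1}\Lambda_n^\top\Gamma_n\Lambda_nJ_n^{-1}$ satisfy
$V^n(\Pi)\succeq J(\Pi)^{-1}$.
\end{theorem}

\begin{proof}
Fix $c\in\R^d$ and put $\psi_L=\E[c^\top\ol S_L\mid\cO_L]$. Let
$F=\lambda^\top f^n$ involve only test functions of range at most $l$,
and write $F_j=F(x_{j+\cdot})$. Gaussian integration by parts and
\eqref{unit} give
\begin{equation}\label{ibp}
 \E F_j\psi_L=\lambda^\top D_nc,\qquad 0\le j\le L-l .
\end{equation}
Expanding $\E(\psi_L-\sum_{j=0}^{L-l}F_j)^2\ge0$, we obtain
\begin{equation}\label{lower}
 \liminf_{L\to\infty}L^{-1}c^\top\cI_Lc\ge
 2\lambda^\top D_nc-\lambda^\top\Gamma_n\lambda .
\end{equation}
So this lower limit is at least $\sup_nc^\top J_nc$.

For the converse fix integers $L,g\ge1$ and let $l\le L$. Split
$\sum_{j<m}F_j$ according to the residue of $j$ modulo $L+g$. Two
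terms which are $k$ places apart in one class depend on intervals at
distance at least $kg$. Apply Lemma~\ref{l-cor} within each class and
the triangle inequality between classes, and let $m\to\infty$. This
gives
\[
 \lambda^\top\Gamma_n\lambda\le(L+g)(1+\varepsilon_g)\,\E F_0^2,
 \qquad \varepsilon_g=2\kappa^2\sum_{k\ge1}e^{-kg/\kappa}.
\]
Trigonometric polynomials with rational frequencies in the values of
$x$ at rational times of $[0,L]$ are dense in $L^2(\cO_L)$. The map
$W\mapsto-W$ preserves the model and changes the signs of $x$ and
$\psi_L$. Taking odd parts, we see that $\psi_L$ is in the closed span
of the test functions of range at most $L$. For fixed $F$ the last
term in \eqref{Jn} vanishes as $n\to\infty$. Hence, by \eqref{ibp},
\[
 \sup_nc^\top J_nc\ge
 \sup_F\big(2\E F_0\psi_L-(L+g)(1+\varepsilon_g)\E F_0^2\big)
 =\frac{c^\top\cI_Lc}{(L+g)(1+\varepsilon_g)} .
\]
Let $L\to\infty$ and then $g\to\infty$. This proves that the two
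limits exist and agree. The upper bound follows from
$\cI_L\preceq L\,I(\Pi)+\E P_0^{-1}$.

Finally, take $\lambda=\Lambda_nJ_n^{-1}b$ and $c=J(\Pi)^{-1}b$ in
\eqref{lower}. The result is
$b^\top V^n(\Pi)b\ge b^\top J(\Pi)^{-1}b$.
\end{proof}

\subsection{Environments of zero entropy}

\begin{theorem}\label{t-zero}
If $(\cE_\kappa,\Pi,T)$ has zero Kolmogorov--Sinai entropy, then
$J(\Pi)=I(\Pi)$.
\end{theorem}

\begin{proof}
We recover $\ev$ from weak observations of $x$ which are even in $x$.
Conditioning on them leaves $x$ symmetric and nearly Gaussian.

Let $\ell_1,\ell_2,\dots$ be the linear forms of the test functions of
range at most $1$. Put $\ell_{ij}=\ell_i(x_{j+\cdot})$ and
$\sigma_i^2=\sup_{\ev}\Var(\ell_{i0}\mid\ev)$. Choose
$\delta_i\in(0,1/2]$ with $8C_0\delta_i\sigma_i^2\le1$. Let $\iota_j$
and $U_j$, $j\in\mathbb Z$, be two independent i.i.d.\ sequences,
independent of $(\ev,W)$. Here $\iota_j$ takes each positive integer
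value with positive probability and $U_j$ is uniform on $[-1,1]$. Set
\[
 \epsilon_j=\operatorname{sign}
 (\delta_{\iota_j}\cos\ell_{\iota_jj}-U_j),\qquad
 Y_j=(\iota_j,\epsilon_j).
\]

\emph{Step 1: $\ev$ is a function of $Y=(Y_j)_{j\in\mathbb Z}$.} Let
$\omega$ be the i.i.d.\ sequence formed by $\iota_j$, $U_j$ and the
increments of $W$ on $[j,j+1]$. Take two copies $(\ev,\omega)$ and
$(\ev',\omega')$ which produce the same $Y$ and are conditionally
independent given $Y$. Their joint law is stationary, and the pair
$(\ev,\ev')$ has zero entropy.

An i.i.d.\ process is independent of any zero entropy process with
which it is jointly stationary (\cite[Part I]{Fur}; general state
spaces are reduced to finite ones by partitions). So each of $\omega$
and $\omega'$ is independent of $(\ev,\ev')$. Computing
$\E[\epsilon_j\mid\ev,\ev',\iota_j=i]$ from each copy, we find that
$\delta_i\exp(-\frac12\Var(\ell_{ij}\mid\ev))$ is unchanged when $\ev$
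is replaced by $\ev'$.

Thus $\ev$ and $\ev'$ give $x$ the same covariance function on each
$[j,j+1]$. This function determines $P$ and $\Phi$ there, and hence
$A$ and $\Sigma=\dot P+AP+PA^\top$. So $\ev=\ev'$ a.s., which proves
the claim.

\emph{Step 2: a conditional variance bound.} Let $u_{ij}$ ($i\le n$,
$0\le j<L$) be functions of $(\ev,Y_0,\dots,Y_{L-1})$. We claim that
\begin{equation}\label{BL}
 \E\Big(\sum_{i,j}u_{ij}\ell_{ij}\Big)^2\le
 2C_0\,n\sum_{i,j}\sigma_i^2\,\E u_{ij}^2 .
\end{equation}
Given $\ev$ and the $\iota_j$, write the finitely many variables
$\ell_{ij}$ and $\ell_{\iota_jj}$ as linear forms in a standard
Gaussian vector $\chi$, with $\ell_{\iota_jj}=a_j^\top\chi$.
Conditioning on the signs multiplies the density of $\chi$ by a
constant times
\[
 \prod_j\big(1+\epsilon_j\delta_{\iota_j}\cos a_j^\top\chi\big).
\]
This factor is even. The second derivative of
$\log(1\pm\delta\cos u)$ is at most $4\delta$ in absolute value. So
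the Hessian of the logarithm of the factor is at most
$\sum_j4\delta_{\iota_j}a_ja_j^\top$. This matrix has the same norm as
the Gram matrix of the vectors $2\delta_{\iota_j}^{1/2}a_j$, and by
\eqref{C0} that norm is at most $4C_0\max_i\delta_i\sigma_i^2\le1/2$.

The conditional density of $\chi$ is therefore $e^{-\phi}$ with $\phi$
even and $\nabla^2\phi\succeq\frac12\Id$. For such a density
$a^\top\chi$ has mean zero, and its variance is at most $2|a|^2$ by
the Brascamp--Lieb inequality \cite[Theorem 4.1]{BL}. Bounding $|a|^2$
by \eqref{C0} and the Cauchy--Schwarz inequality gives \eqref{BL}.

\emph{Step 3.} Fix $c\in\R^d$ and $\varepsilon>0$. Given $\ev$, the
variable $c^\top S_1$ lies in the closed linear span of the
$\ell_{i0}$, because $dM=dx+Ax\,ds$. So there are $n$ and bounded
measurable $c_i$ with
\[
 \E\Big(c^\top S_1-\sum_{i\le n}c_i(\ev)\ell_{i0}\Big)^2\le\varepsilon .
\]
By Step 1 there are $k$ and bounded functions $\wh c_i$ of
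$(Y_{-k},\dots,Y_k)$ with
$n\sum_i\sigma_i^2\E(\wh c_i-c_i)^2\le\varepsilon$. Let $\wh c_{ij}$
be their shifts, and put
$F=\sum_{j=k}^{L-k-1}\sum_{i\le n}\wh c_{ij}\ell_{ij}$. By \eqref{C0}
and \eqref{BL},
\[
 \|c^\top\ol S_L-F\|_2\le(C_0\varepsilon L)^{1/2}
 +(2C_0\varepsilon L)^{1/2}+O(1),\qquad L\to\infty .
\]
The variable $F$ depends only on $(x_s)_{0\le s\le L}$ and on
independent randomization. So the same bound holds with
$\E[c^\top\ol S_L\mid\cO_L]$ in place of $F$. It follows that
$c^\top(I(\Pi)-J(\Pi))c\le6C_0\varepsilon$, and $\varepsilon$ is
arbitrary.
\end{proof}

\section{The Corrected Averaging Procedure}

\subsection{Construction and main theorem}

Let $b=\lfloor N^{1/4}\rfloor$. Starting at $\lceil N^{1/2}\rceil$,
cut the integers into consecutive \emph{batches} $B$ of length $b$,
and keep those lying below $N-b$. Let $\cJ$ be their union. By
\eqref{scales}, $\sum_{j\in\cJ}w_j^2\sim K_t$. We start from the
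discretized Polyak average
\[
 \ol z_t=\sum_{j\in\cJ}w_j^2z_{\tau(j)}\Big/\sum_{j\in\cJ}w_j^2 .
\]
For $u\in\R^d$ define the rescaled paths and the batch sums
\[
 y_j^u(v)=w_j(z_{\tau(j+v)}-u),\qquad
 Z_B(u)=\sum_{j\in B}w_jf^n(y_j^u).
\]
If the ranges of the components of $f^n$ are at most $b$, these sums
use $z$ only on $[0,t]$. Put
\begin{gather*}
 \wh D_n=\frac1{K_t}\sum_{j\in\cJ}w_j^2\,\partial f^n(y_j^{\ol z_t}),
 \qquad
 \wh\Gamma_n=\frac1{K_t}\sum_BZ_B(\ol z_t)Z_B(\ol z_t)^\top,\\
 \wh\Lambda_n=(\wh\Gamma_n+n^{-1}\Id)^{-1}\wh D_n,\qquad
 \wh J_n=\wh\Lambda_n^\top\wh D_n,
\end{gather*}
and
\begin{equation}\label{est}
 \wh\theta_t^{\,n}=\ol z_t+\frac1{K_t}\wh J_n^{-1}\wh\Lambda_n^\top
 \sum_BZ_B(\ol z_t),\qquad
 \wh V_t^n=\wh J_n^{-1}\wh\Lambda_n^\top\wh\Gamma_n\wh\Lambda_n
 \wh J_n^{-1}.
\end{equation}
If $t$ is too small or $\wh J_n$ is singular, set
$\wh\theta_t^{\,n}=z_t$ and $\wh V_t^n=\Id$. Formula \eqref{Jn} also
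holds for the empirical matrices. So, whenever $\wh J_k$ is
nonsingular,
\begin{equation}\label{mono}
 \wh V_t^n\preceq\wh J_n^{-1}\preceq\wh J_k^{-1},\qquad n\ge k .
\end{equation}

\begin{theorem}\label{t-main}
There is a function $n(t)\to\infty$, depending only on $d$, $K$,
$\alpha$ and $r$, such that $\wh\theta_t=\wh\theta_t^{\,n(t)}$ and
$\wh V_t=\wh V_t^{n(t)}$ have the following properties whenever
{\rm(E), (L), (C)} hold.
\begin{enumerate}
\item[(i)] There are nonrandom matrices $V_t\succeq K_tI_t^{-1}$,
bounded as $t\to\infty$, with $\wh V_t-V_t\to0$ in probability.
\item[(ii)] $K_t^{1/2}\wh V_t^{-1/2}(\wh\theta_t-\theta)
\stackrel{d}{\to}N(0,\Id)$.
\item[(iii)] If $t_k\to\infty$ and $\Pi_{t_k}\to\Pi$, then every limit
point of $V_{t_k}$ is at most $J(\Pi)^{-1}$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section.

\subsection{Comparison with the linear Gaussian equation}

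Write $\zeta=z-\theta$. For an integer $\kappa$ let $\cC_\kappa$ be
the following class of models. The environment satisfies (E), and
$dz=\gamma(\mathsf h\,dK+dm)$ on $[\kappa,\infty)$ with $\mathsf h$
predictable and $\E|\zeta_\kappa|^2\le\kappa$. The bound in (L) on
third moments of jumps holds everywhere, and so do the bounds
\begin{gather*}
 \zeta_-^\top\mathsf h\le-|\zeta_-|^2/\kappa,\qquad
 |\mathsf h|\le\kappa|\zeta_-|,\qquad
 |\mathsf h+A\zeta_-|\le\kappa|\zeta_-|^2,\\
 |\Sigma^m-\Sigma|\le\kappa\min(1,|\zeta_-|).
\end{gather*}
In this subsection and the next, $\kappa$ and $n$ are fixed, $t$ is
large, and all constants and limits are uniform over $\cC_\kappa$. Let
$l$ be the largest range in $f^n$.

\begin{lemma}\label{l-mom}
$\E|\zeta_t|^2\le C\gamma_t$ and $\E|\ol z_t-\theta|\le CK_t^{-1/2}$.
\end{lemma}

\begin{proof}
By the It\^o formula, stopping and Gronwall's lemma,
$\phi_t=\E|\zeta_t|^2$ is locally bounded and
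\[
 d\phi\le\big((-2\gamma/\kappa+\kappa^2\gamma^2)\phi_-
 +C\gamma^2\big)dK .
\]
Since $d(1/\gamma)=o(1)\,dK$, the function $\psi=\phi/\gamma$
eventually satisfies $d\psi\le\gamma(C-\psi_-/(2\kappa))\,dK$. Hence
it is bounded.

Let $\Psi(t,u)$ be the fundamental matrix of
$d\Psi=-\gamma A\Psi_-\,dK$ on $(u,t]$, and let
$\rho=\mathsf h+A\zeta_-$. Fix $t_1\ge\kappa$ with
$\kappa^3\gamma_{t_1}\le1$. For $t\ge t_0\ge t_1$,
\begin{gather}
 \zeta_t=\Psi(t,t_0)\zeta_{t_0}
 +\int_{t_0}^t\Psi(t,u)\gamma_u\,(dm_u+\rho_u\,dK_u),\label{voc}\\
 |\Psi(t,u)|\le e^{-(s_t-s_u)/(2\kappa)},\qquad
 \E|\rho_u|\le C\gamma_u .\label{Psi}
\end{gather}
Sum \eqref{voc} with $t_0=t_1$ over the times $\tau(j)$:
\begin{equation}\label{avg}
 \sum_{j\in\cJ}w_j^2\zeta_{\tau(j)}
 =O(1)\zeta_{t_1}+\int_{t_1}^tG_u\,(dm_u+\rho_u\,dK_u).
\end{equation}
Here
$G_u=\gamma_u\sum_{j\in\cJ,\,\tau(j)\ge u}w_j^2\Psi(\tau(j),u)$ is
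nonrandom, and it is bounded by \eqref{scales} and \eqref{Psi}. So the
$L^1$ norm of \eqref{avg} is $O(K_t^{1/2}+N)=O(K_t^{1/2})$.
\end{proof}

Let $m^\circ$ have independent centred Gaussian increments with
$d\langle m^\circ\rangle=\Sigma\,dK$, and let
\[
 d\zeta^\circ=\gamma(-A\zeta^\circ_-\,dK+dm^\circ),\qquad
 \zeta^\circ_\kappa=0 .
\]
Write $y_j=y_j^\theta$. A circle marks a quantity computed from
$\zeta^\circ$ instead of $\zeta$. Put $\cG_j=\cF_{\tau(j)}$ and
$h=\lceil\log^2N\rceil$.

\begin{lemma}\label{l-comp}
Let $j\le k$ belong to one batch. Let $F$ be an entry of $f^n(y_j)$,
of $\partial f^n(y_j)$ or of $f^n(y_j)f^n(y_k)^\top$. Then
\[
 \E\big|\E[F\mid\cG_{j-h}]-\E F^\circ\big|\le C/w_j .
\]
\end{lemma}

\begin{proof}
It suffices to treat $F=e^{iU}$, where $U$ is a linear combination of
boundedly many coordinates of $w_j\zeta_u$ at nonrandom times
$u\in[\tau(j),\tau(2j)]$, with bounded nonrandom coefficients. Take
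$t_0=\tau(j-h)$ in \eqref{voc}. On $[t_0,\tau(2j)]$ the gain is of
order $w_j^{-2}$. By \eqref{Psi} and Lemma~\ref{l-mom},
\[
 U=X_{\tau(2j)}+U',\qquad
 \E|U'|\le C(e^{-h/(2\kappa)}+1/w_j)\le C/w_j ,
\]
where $X_u=\int_{t_0}^u\varphi^\top dm$ and $\varphi$ is nonrandom,
with $|\varphi|\le C/w_j$ and $\int|\varphi|^2dK\le C$. Put
$v_u=\int_{t_0}^u\varphi^\top\Sigma\varphi\,dK$. The definition of
$\cC_\kappa$ and Lemma~\ref{l-mom} give
\[
 \E\int|d\langle X\rangle-dv|+\E\sum|\Delta X|^3
 +\sum(\Delta v)^2\le C/w_j .
\]
Let $\chi$ be $\cG_{j-h}$-measurable with $|\chi|\le1$. By the It\^o
formula, $a_u=\E\chi e^{iX_u}$ satisfies
\[
 a_u=\E\chi-\frac12\int_{t_0}^ua_-\,dv+O(1/w_j)
\]
uniformly in $u$. So does $e^{-v_u/2}\E\chi$. Since $v$ is bounded,
Gronwall's lemma shows that the two functions differ by $O(1/w_j)$.
Taking the supremum over $\chi$, we get
\[
 \E\big|\E[e^{iU}\mid\cG_{j-h}]-\exp(-v_{\tau(2j)}/2)\big|\le C/w_j .
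\]
The same estimate holds for $\zeta^\circ$, with the same $v$.
\end{proof}

\begin{lemma}\label{l-gauss}
We have $\E f^n(y_j^\circ)=0$. For $j\le j+k$ in one batch,
\[
 |\E f^n(y_j^\circ)f^n(y_{j+k}^\circ)^\top|\le Ce^{-k/(2\kappa)} .
\]
For fixed $k$, this expectation and $\E\,\partial f^n(y_j^\circ)$
differ by $o(1)$ from the conditional expectations of
$f^n(x)f^n(x_{k+\cdot})^\top$ and $\partial f^n(x)$ in the stationary
model, given that the environment is $T^j\ev$.
\end{lemma}

\begin{proof}
The first claim is symmetry. For centred jointly Gaussian $U,U'$,
\[
 |\E\sin U\sin U'|
 =e^{-(\Var U+\Var U')/2}\,|\sinh\Cov(U,U')|\le|\Cov(U,U')| .
\]
With \eqref{Psi} this gives the second claim. For the third, write
\[
 \Cov(\zeta_t^\circ,\zeta_{t'}^\circ)
 =\int_{s_\kappa}^{s_{t\wedge t'}}\Psi(t,\tau(s))\,\Sigma_{\tau(s)}\,
 \Psi(t',\tau(s))^\top\gamma_{\tau(s)}\,ds .
\]
If $s\le s'$ stay within a bounded distance of $j$, then
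$w_j^2\gamma_{\tau(s)}\to1$ and
$\Psi(\tau(s'),\tau(s))-\Phi(s',s)\to0$. Indeed, at a jump of $K$ the
factor $\Id-\gamma A\Delta K$ differs from $\exp(-\gamma A\Delta K)$
by $O((\gamma\Delta K)^2)$. The remote part of the integral is
controlled by \eqref{Psi}. So the covariances of the Gaussian vectors
involved differ by $o(1)$.
\end{proof}

\subsection{Asymptotic properties. Fixed number of test functions}

\begin{proposition}\label{p-fixed}
Consider a sequence of times $t\to\infty$ and of models in
$\cC_\kappa$, one for each time, along which $\Pi_t\to\Pi$. Then
$\wh J_n\to J_n$ and $\wh V_t^n\to V^n(\Pi)$ in probability, and
\[
 K_t^{1/2}(\wh\theta_t^{\,n}-\theta)\stackrel{d}{\to}N(0,V^n(\Pi)).
\]
\end{proposition}

\begin{proof}
The law $\Pi$ is invariant by \eqref{scales}. Split
$Z_B(\theta)=Z_B'+Z_B''$, where $Z_B''$ contains the first $h+l$
indices of $B$. Put $\mathcal H_B=\cG_{\min B+l-1}$. The sums $Z'$ of
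earlier batches are $\mathcal H_B$-measurable, and
$\mathcal H_B\subset\cG_{j-h}$ for each index $j$ of $Z_B'$.
Lemmas~\ref{l-comp} and \ref{l-gauss} give
\begin{gather*}
 \sum_B\E\big|\E[Z_B'\mid\mathcal H_B]\big|\le CN=o(K_t^{1/2}),\\
 \sum_B\E\big|\E[Z_B'Z_B'^\top\mid\mathcal H_B]
 -\Cov(Z_B'^\circ)\big|\le CbK_tN^{-p/2}=o(K_t).
\end{gather*}
Both estimates use $p>1/2$. Also $|Z_B'|\le Cbw_N=o(K_t^{1/2})$. By
Lemma~\ref{l-gauss}, continuity in the environment and dominated
convergence in the lag,
\[
 K_t^{-1}\sum_B\Cov(Z_B'^\circ)\to\Gamma_n .
\]
The martingale central limit theorem \cite[Corollary 3.1]{HH} now
yields $K_t^{-1/2}\sum_BZ_B'\stackrel{d}{\to}N(0,\Gamma_n)$. The sum
of the martingale differences
$Z_B'Z_B'^\top-\E[Z_B'Z_B'^\top\mid\mathcal H_B]$ has second moment at
most $Cb^2w_N^2K_t=o(K_t^2)$. Hence
$K_t^{-1}\sum_BZ_B'Z_B'^\top\to\Gamma_n$ in probability.

The same argument applies to $Z_B''$, with the $\sigma$-algebras
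$\cG_{\min B-h}$. There the Gaussian covariances sum to
$O(hK_t/b)=o(K_t)$. Therefore
\begin{equation}\label{clt}
 K_t^{-1/2}\sum_BZ_B(\theta)\stackrel{d}{\to}N(0,\Gamma_n),\qquad
 K_t^{-1}\sum_BZ_B(\theta)Z_B(\theta)^\top
 \stackrel{\mathbf P}{\to}\Gamma_n .
\end{equation}
By the same two lemmas, the mean of
$K_t^{-1}\sum_{j\in\cJ}w_j^2\partial f^n(y_j)$ tends to $D_n$. Its
variance tends to zero, because the weights are $O(1/N)$ and terms
more than $h+l$ apart have covariance $o(1)$ by Lemma~\ref{l-comp}.

Now replace $\theta$ by $\ol z_t$. By Lemma~\ref{l-mom}, all the paths
$y_j$ move by at most $w_N|\ol z_t-\theta|=O_{\mathbf P}(N^{-1/2})$.
So $\wh D_n\to D_n$ in probability. Moreover,
\[
 \sum_B|Z_B(\ol z_t)-Z_B(\theta)|^2=O_{\mathbf P}(bK_t/N)
 =o_{\mathbf P}(K_t),
\]
so $\wh\Gamma_n\to\Gamma_n$ in probability. This proves the first two
claims. By Taylor's formula,
\[
 \sum_BZ_B(\ol z_t)=\sum_BZ_B(\theta)-K_t\wh D_n(\ol z_t-\theta)
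 +O\Big(|\ol z_t-\theta|^2\sum_{j\in\cJ}w_j^3\Big),
\]
and the remainder is $O_{\mathbf P}(w_N)=o_{\mathbf P}(K_t^{1/2})$.
Substitution in \eqref{est} gives
\[
 K_t^{1/2}(\wh\theta_t^{\,n}-\theta)
 =J_n^{-1}\Lambda_n^\top K_t^{-1/2}\sum_BZ_B(\theta)+o_{\mathbf P}(1),
\]
and \eqref{clt} completes the proof.
\end{proof}

\subsection{Asymptotic properties. General case}

\begin{proof}[Proof of Theorem \ref{t-main}]
\emph{Step 1: the choice of $n(t)$.} For a given model consider the
bounded Lipschitz distance between the law of
$(K_t^{1/2}(\wh\theta_t^{\,n}-\theta),\wh V_t^n)$ and
$N(0,V)\otimes\delta_V$. Let $\Delta_n(t)$ be its infimum over the
nonrandom $V\succeq K_tI_t^{-1}$. We claim that
$\sup_{\cC_\kappa}\Delta_n(t)\to0$ for fixed $n$ and $\kappa$.

Any sequence of models and times has a subsequence along which
$\Pi_t\to\Pi$ and $I_t/K_t\to I_*$. By \eqref{ItPi} and lower
semicontinuity, $I_*\succeq I(\Pi)$. Theorem~\ref{t-var} then gives
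$V^n(\Pi)\succeq I_*^{-1}$. So matrices $V=V^n(\Pi)+o(1)\Id$ are
admissible in the infimum, and Proposition~\ref{p-fixed} proves the
claim.

Choose $t^{(n)}\uparrow\infty$ so that, for $t\ge t^{(n)}$, the ranges
in $f^n$ are at most $b$ and $\Delta_n(t)<1/n$ on
$\cC_1\cup\dots\cup\cC_n$. Put $n(t)=n$ on $[t^{(n)},t^{(n+1)})$.

\emph{Step 2: models in $\cC_\kappa$.} Here the model may vary with
$t$ inside one class $\cC_\kappa$. By Step 1 there are
$V_t\succeq K_tI_t^{-1}\succeq\kappa^{-3}\Id$ such that the law of
$(K_t^{1/2}(\wh\theta_t-\theta),\wh V_t)$ is at distance $o(1)$ from
$N(0,V_t)\otimes\delta_{V_t}$. In particular $\wh V_t-V_t\to0$ in
probability.

Suppose $\Pi_t\to\Pi$ along a sequence. By \eqref{mono} and
Proposition~\ref{p-fixed}, $V_t\preceq J_k^{-1}+o(1)\Id$ along it, for
each fixed $k$. Letting $k\to\infty$ and using Theorem~\ref{t-var}
gives (iii). By compactness $V_t$ is bounded, and (i) and (ii) follow.

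\emph{Step 3: localization.} Let (E), (L), (C) hold. For an integer
$k$ put
\[
 \sigma=\inf\{t\ge k:|\zeta_t|>1/(2\kappa^2)\}.
\]
Define $z^{(k)}=z$ on $[k,\sigma]$, except that $z^{(k)}_k=\theta$ if
$|\zeta_k|>1/(2\kappa^2)$. After $\sigma$, continue $z^{(k)}$ by the
linear equation driven by an independent copy of $m^\circ$. On
$(k,\sigma]$ conditions (E) and (L) give
$\zeta_-^\top H(z_-)\le-|\zeta_-|^2/(2\kappa)$ and
$|H(z_-)|\le2\kappa|\zeta_-|$. So $z^{(k)}\in\cC_k$ for all large $k$.

For large $t$ the statistics \eqref{est} use only times after $k$.
They therefore coincide for $z$ and $z^{(k)}$ on $\{\sigma=\infty\}$,
and by (C) the probability of this event tends to $1$ as
$k\to\infty$. For two large values of $k$ these events overlap with
positive probability, so the corresponding $V_t$ differ by $o(1)$.
Assertions (i)--(iii) thus pass from $z^{(k)}$ to $z$.
\end{proof}

\section{The Minimax Bound}

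\subsection{Main theorem}

Let $\Pi$ be a $T$-invariant law on $\cE_\kappa$. Let $\cL(\Pi)$ be
the set of environments which satisfy (E) with some constant and for
which $\Pi_t\to\Pi$. For such an environment, $\E_{\theta,\ev}$ refers
to \eqref{sde} with $z_0=0$, $H_t(u)=-A_t(u-\theta)$ and $m=m^\circ$.
Fix an open ball $\Theta\subset\R^d$ and $c\in\R^d$, $c\ne0$. For a
family $\vartheta=(\vartheta_t)$ of estimators based on
$(z_u)_{u\le t}$, put
\[
 \mathcal R(\vartheta)=\lim_{R\to\infty}\ \sup_{\ev\in\cL(\Pi)}\
 \limsup_{t\to\infty}\ \sup_{\theta\in\Theta}\
 \E_{\theta,\ev}\min\big\{R,\,K_t(c^\top(\vartheta_t-\theta))^2\big\}.
\]

\begin{theorem}\label{t-minimax}
The set $\cL(\Pi)$ is nonempty. For every $\vartheta$, which may
depend on $\Pi$,
\[
 \mathcal R(\vartheta)\ge c^\top J(\Pi)^{-1}c=\mathcal R(\wh\theta).
\]
\end{theorem}

\begin{proof}
Write $J=J(\Pi)$. For a fixed environment, the models with
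$\theta\in\Theta$ lie in one class $\cC_k$. So Step 2 of the preceding
proof gives $\mathcal R(\wh\theta)\le c^\top J^{-1}c$.

For the lower bound we join independent samples from $\Pi$. They are
separated by gaps, designed to bring the process close to its
stationary starting law without disclosing anything else about the
next sample.

\emph{Step 1: a random environment.} Cut the internal time axis
$[0,\infty)$ into cycles. The $j$-th cycle is a gap of length $j$
followed by a block of length $j^2$. Let $\ev_1,\ev_2,\dots$ be
independent with law $\Pi$. On the $j$-th block let
$\wt\ev=(\wt A,\wt\Sigma)$ be a copy of $\ev_j$ on $[0,j^2]$. Put
\[
 a=\kappa^{-2},\qquad Q_j=P_0(\ev_j)^{-1}-2a\,\Id,\qquad
 v_u=\frac{1-e^{-2au}}{2a}.
\]
By \eqref{Pbounds}, $0\preceq Q_j\preceq2\kappa^2\Id$. In the $j$-th
gap, at distance $u$ from its right end, put
\[
 \wt\Sigma=\Id,\qquad
 \wt A=a\,\Id+e^{-2au}Q_j(\Id+v_uQ_j)^{-1}.
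\]
On the gap, the equation $dX=-\wt AX\,ds+dW$ is the Doob transform of
$dX=-aX\,ds+dW$ by the terminal weight $\exp(-\frac12X^\top Q_jX)$.
Indeed, under the latter equation the expectation of this weight,
starting from $x$ at distance $u$ from the end, is proportional to
$\exp(-\frac12e^{-2au}x^\top Q_j(\Id+v_uQ_j)^{-1}x)$. Two facts
follow.
\begin{enumerate}
\item[($\alpha$)] Given its two endpoints, the law of the path on the
gap does not depend on $\ev_j$.
\item[($\beta$)] Given $\ev_j$ and the starting point $x$, the
terminal point is Gaussian with mean $O(e^{-aj}|x|)$ and covariance
$(v_j^{-1}\Id+Q_j)^{-1}=P_0(\ev_j)+O(e^{-2aj})$.
\end{enumerate}

\emph{Step 2: passage to the clock $K$.} Let
$\eta(s)=\mathrm{const}\cdot(1+s)^{-p}$, with $\eta(j)w_j\to1$. Put
$A^*(s)=\wt A(s)+p(1+s)^{-1}\Id$ and
\[
 dZ=-A^*(Z-\theta)\,ds+\eta\,d\wt M,\qquad Z_0=0,\qquad
 d\wt M=\wt\Sigma^{1/2}dW .
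\]
Then $X=(Z-\theta)/\eta$ solves $dX=-\wt AX\,ds+d\wt M$, and
$\E|X_s|^2$ is bounded uniformly in $s$ and $\theta\in\Theta$.

Given $\wt\ev$, the process $z_t=Z_{s_t}$ solves a linear Gaussian
equation \eqref{sde}. Where $K$ is continuous, its coefficients are
$A_t=A^*(s_t)$ and $\Sigma_t=\eta(s_t)^2\wt\Sigma(s_t)/\gamma_t$. At a
jump of $K$ they are defined by requiring that
$\Id-\gamma_tA_t\Delta K_t$ and $\gamma_t^2\Sigma_t\Delta K_t$ be the
transition matrix and the conditional covariance of $Z$ over
$[s_{t-},s_t]$. These intervals have length at most $\alpha$, so (E)
holds with a larger constant. Their lengths tend to zero, and
$(A_t,\Sigma_t)$ differs by $o(1)$ from the average of $\wt\ev$ over
the interval. Hence the resulting environment $\ev$ satisfies
$\operatorname{dist}(T^i\ev,T^i\wt\ev)\to0$ as $i\to\infty$.

Take a continuous function of the environment which depends on a
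bounded time interval. Its averages over the integer shifts that fit
inside the successive blocks are independent and bounded, and their
mean is its integral against $\Pi$. The weights $w_i^2$ vary by a
factor $1+o(1)$ within a cycle. The $j$-th cycle carries a fraction
$O(1/j)$ of the weight accumulated so far, and the gaps carry a
vanishing fraction. Kolmogorov's strong law, applied to a countable
dense set of such functions, gives $\Pi_t\to\Pi$ a.s. Thus
$\ev\in\cL(\Pi)$ a.s.

\emph{Step 3: the information of the mixture.} Let the $k$-th cycle
contain $s_t$, and let $\cO$ be generated by $Z$ on the first $k$
cycles. It contains the observations. Given $\wt\ev$, the score for
$\theta$ is $\mathsf S=\int\eta^{-1}A^{*\top}\wt\Sigma^{-1}d\wt M$,
taken over these cycles. Fix $\theta$, and put
$\wh{\mathsf S}=\E[\mathsf S\mid\cO]$ and $q=J^{-1}c$. We show that,
uniformly in $\theta\in\Theta$,
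\begin{equation}\label{mix}
 \E(q^\top\wh{\mathsf S})^2=(q^\top Jq+o(1))K_t .
\end{equation}

Let $S^{(j)}$ be the integral of $\wt A^\top\wt\Sigma^{-1}d\wt M$ over
the $j$-th block, and let $\eta_j$ be the value of $\eta$ at the start
of that block. The gaps are relatively short, $\eta$ is nearly
constant on a cycle, and $A^*-\wt A\to0$. So
\[
 \E\Big|\mathsf S-\sum_{j\le k}\eta_j^{-1}S^{(j)}\Big|^2=o(K_t),
 \qquad \sum_{j\le k}\eta_j^{-2}j^2\sim K_t .
\]
Since the $\ev_j$ are independent, different cycles interact only
through the values of $X$ at their endpoints. Hence
$\wh S^{(j)}=\E[S^{(j)}\mid\cO]$ is the conditional expectation given
the path on the $j$-th cycle alone. It has mean zero given the earlier
path, so the $\wh S^{(j)}$ are orthogonal.

Modify the $j$-th cycle as follows. Given $\ev_j$, draw the terminal
point of the gap from $N(0,P_0(\ev_j))$, independently of its starting
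point, and keep all other conditional laws. By ($\beta$), the joint
law of $\ev_j$, the path and $S^{(j)}$ changes by $o(1)$ in total
variation as $j\to\infty$. In the modified cycle the block follows the
stationary model. By ($\alpha$), the path on the gap is independent of
$\ev_j$ and of the block, given its terminal point. So the second
moment of $q^\top\wh S^{(j)}/j$ becomes that of
$\E[q^\top S_{j^2}\mid\cO_{j^2}]/j$. This tends to $q^\top Jq$ by
Theorem~\ref{t-var}, because $\ol S_L-S_L$ is bounded in $L^2$.

The modification changes this second moment by $o(1)$. Indeed,
$U=q^\top S^{(j)}/j$ has bounded fourth moment under both laws, so it
may be truncated at a large level $C$ with a uniformly small error.
For $|U|\le C$, the second moment of the conditional expectation is
$\sup_{|\phi|\le C}\E(2U\phi-\phi^2)$, where $\phi$ runs over
functions of the path. This is Lipschitz in total variation. We have
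proved \eqref{mix}.

\emph{Step 4: the van Trees argument} (cf.\ \cite{GL}). Take a smooth
density with compact support in the unit ball and finite Fisher
information. Rescale it to a density $\pi_t$ on the ball of radius
$\varrho K_t^{-1/2}$ about the centre of $\Theta$. Let $\delta_t$ be
the projection of $c^\top\vartheta_t$ onto the range of $c^\top\theta$
on that ball. With $R=4\varrho^2|c|^2$, for $\theta$ in the ball,
\[
 K_t(\delta_t-c^\top\theta)^2\le
 \min\{R,K_t(c^\top(\vartheta_t-\theta))^2\}.
\]
Let $\theta\sim\pi_t$ be independent of $\wt\ev$. Given $\wt\ev$ the
family is a Gaussian shift, so the gradient in $\theta$ of the
conditional mean of $\delta_t$ is the conditional mean of
$\delta_t\mathsf S$. Integration by parts in $\theta$ gives
\[
 \E\big[(\delta_t-c^\top\theta)\,
 q^\top(\wh{\mathsf S}+\nabla\log\pi_t(\theta))\big]=q^\top c .
\]
Since $\E[\wh{\mathsf S}\mid\theta]=0$, the Cauchy--Schwarz inequality
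and \eqref{mix} yield
\[
 \liminf_{t\to\infty}K_t\,\E(\delta_t-c^\top\theta)^2\ge
 \frac{(c^\top J^{-1}c)^2}{c^\top J^{-1}c+C\varrho^{-2}} .
\]
The loss is bounded, the law of $\ev$ does not depend on $t$, and
$\ev\in\cL(\Pi)$ a.s. By the reverse Fatou lemma, the expression under
$\lim_R$ in the definition of $\mathcal R(\vartheta)$ is at least the
right-hand side. Let $\varrho\to\infty$.
\end{proof}

\subsection{Some simple conditions for full efficiency}

Write $\ev^\delta(s)=\delta^{-1}\int_s^{s+\delta}\ev(u)\,du$.

\begin{corollary}\label{c-full}
Let {\rm(E), (L), (C)} hold. Suppose that every local law has zero
entropy and that
\begin{equation}\label{nofast}
 \lim_{\delta\to0}\limsup_{S\to\infty}\frac1S\int_0^S
 |\ev(s)-\ev^\delta(s)|\,ds=0 .
\end{equation}
Then $I_t^{1/2}(\wh\theta_t-\theta)\stackrel{d}{\to}N(0,\Id)$. Both
assumptions hold if the total variation of $(A,\Sigma)$ on $[0,t]$ is
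$o(K_t^{1-r})$.
\end{corollary}

\begin{proof}
Let $\Pi_t\to\Pi$ along a sequence. Define $I^\delta(\cdot)$ as
$I(\cdot)$, with $\ev^\delta$ in place of $\ev$. It is weakly
continuous, and $I^\delta(\Pi)\to I(\Pi)$ as $\delta\to0$. The weights
in $\Pi_t$ are $O(1/N)$, so by \eqref{nofast} the upper limit of
$|I^\delta(\Pi_t)-I(\Pi_t)|$ tends to zero with $\delta$. By
\eqref{ItPi} and Theorem~\ref{t-zero}, $I_t/K_t\to I(\Pi)=J(\Pi)$.
Parts (i) and (iii) of Theorem~\ref{t-main} now force
$V_t-K_tI_t^{-1}\to0$, and (ii) gives the assertion.

Under the condition on the variation, $\ev$ has variation $o(S)$ on
$[0,S]$. This gives \eqref{nofast}. It also gives
$\int\operatorname{dist}(T\ev',\ev')\,\Pi(d\ev')=0$ for every local
law. So $T$ is the identity $\Pi$-a.s., and its entropy is zero.
\end{proof}

\subsection{Examples}

Asymptotic variances below refer to the normalization $K_t^{1/2}$.

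\begin{example}[Regression with changing covariates]
Let $(X_k,\varepsilon_k)$ be independent pairs with
$\E[\varepsilon_k\mid X_k]=0$, and let $|X_k|$ and
$\E|\varepsilon_k|^3$ be uniformly bounded. We observe
$Y_k=X_k^\top\theta+\varepsilon_k$ and run
\[
 z_k=z_{k-1}+\gamma_kX_k(Y_k-X_k^\top z_{k-1}).
\]
Suppose that $A_k=\E X_kX_k^\top$ and
$\Sigma_k=\E\varepsilon_k^2X_kX_k^\top$ are uniformly positive
definite. Then (E) and (L) hold, and (C) follows from the
Robbins--Siegmund theorem \cite{RS}. Theorem~\ref{t-main} gives
asymptotically exact confidence ellipsoids from the iterates alone,
however the laws of the pairs change with $k$.
\end{example}

In the remaining examples $d=1$, $K_t=t$, $m$ is a Brownian motion and
$H_t(u)=-A_t(u-\theta)$.

\begin{example}[Rare switches]
Let $A_t$ take each of the values $1$ and $a>0$ for asymptotically
half of the time, with $o(t^{1-r})$ switches on $[0,t]$. By
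Corollary~\ref{c-full}, $\wh\theta$ has asymptotic variance
$2/(1+a^2)$. The ordinary Polyak average $t^{-1}\int_0^tz_u\,du$ has a
representation like \eqref{avg}, in which $G_u=A_u^{-1}+o(1)$ outside
a set of measure $o(t)$. Its asymptotic variance is therefore
$(1+a^{-2})/2$. The ratio of the two is $(a+a^{-1})^2/4$, which is
unbounded.
\end{example}

\begin{example}[Periodic slope]
Let $A_t=a(s_t)$, where $a$ is positive, continuous, $1$-periodic and
not constant. The local law is a point mass, so $\wh\theta$ has
asymptotic variance $1/\int_0^1a^2$. Let $P$ be the periodic solution
of $\dot P=1-2aP$. The normalizing process of \cite{LST} satisfies
$\varepsilon_t\sim t\int_0^1a/P$. By \cite[Proposition 3.2.2]{LST},
their weighted average has asymptotic variance $2/\int_0^1(a/P)$.
Substituting $a=(1-\dot P)/(2P)$, we find
\[
 \int_0^1a^2-\frac12\int_0^1\frac aP
 =\frac14\int_0^1\Big(\frac{\dot P}{P}\Big)^2>0 .
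\]
So $\wh\theta$, which does not use $a$, is strictly more accurate than
that weighted average, which does.
\end{example}

\begin{example}[The cost of positive entropy]
Let the slope equal $a_j\in\{1,2\}$ on $[j,j+1)$ in internal time. If
$(a_j)$ is the Thue--Morse sequence, its local law has zero entropy.
Then $\wh\theta$ has asymptotic variance $2/5$, as if the sequence
were known.

Now let $\Pi$ make the $a_j$ independent and uniform, so that again
$I(\Pi)=5/2$. Given $\cO_L$, the variables $a_0,\dots,a_{L-1}$ are
independent, and the law of each depends only on its own piece of the
path. Hence
\[
 J(\Pi)=\frac52-\E\Var(S_1\mid\cO_1),\qquad
 S_1=a_0(x_1-x_0)+a_0^2\int_0^1x_s\,ds .
\]
Almost surely, both values of $a_0$ have positive conditional
probability and give different values of $S_1$. So $J(\Pi)<5/2$. By
Theorem~\ref{t-minimax} no estimator attains the variance $2/5$
throughout $\cL(\Pi)$, and $\wh\theta$ attains the minimax value
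$1/J(\Pi)$.
\end{example}

\begin{thebibliography}{99}

\bibitem{BK} P. J. Bickel and C. A. J. Klaassen, Empirical Bayes
estimation in functional and structural models, and uniformly adaptive
estimation of location. \emph{Adv. in Appl. Math.} \textbf{7} (1986),
55--69.

\bibitem{BCDKM} V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis and
S. Meyn, The ODE method for asymptotic statistics in stochastic
approximation and reinforcement learning. arXiv:2110.14427.

\bibitem{BL} H. J. Brascamp and E. H. Lieb, On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including
inequalities for log concave functions, and with an application to the
diffusion equation. \emph{J. Funct. Anal.} \textbf{22} (1976),
366--389.

\bibitem{DR} J. C. Duchi and F. Ruan, Asymptotic optimality in
stochastic optimization. \emph{Ann. Statist.} \textbf{49} (2021),
21--48.

\bibitem{FM} A. Feuerverger and P. McDunnough, On the efficiency of
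empirical characteristic function procedures. \emph{J. Roy. Statist.
Soc. Ser. B} \textbf{43} (1981), 20--27.

\bibitem{Fur} H. Furstenberg, Disjointness in ergodic theory, minimal
sets, and a problem in Diophantine approximation. \emph{Math. Systems
Theory} \textbf{1} (1967), 1--49.

\bibitem{GL} R. D. Gill and B. Y. Levit, Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}
\textbf{1} (1995), 59--79.

\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory
and Its Application}. Academic Press, New York, 1980.

\bibitem{Han} L. P. Hansen, Large sample properties of generalized
method of moments estimators. \emph{Econometrica} \textbf{50} (1982),
1029--1054.

\bibitem{KR} A. N. Kolmogorov and Yu. A. Rozanov, On strong mixing
conditions for stationary Gaussian processes. \emph{Theory Probab.
Appl.} \textbf{5} (1960), 204--208.

\bibitem{LM} C. K. Lauand and S. Meyn, Revisiting step-size
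assumptions in stochastic approximation. arXiv:2405.17834.

\bibitem{LST} N. Lazrieva, T. Sharia and T. Toronjadze, Semimartingale
stochastic approximation procedure and recursive estimation. arXiv
preprint, May 2007.

\bibitem{PJ} B. T. Polyak and A. B. Juditsky, Acceleration of
stochastic approximation by averaging. \emph{SIAM J. Control Optim.}
\textbf{30} (1992), 838--855.

\bibitem{Rob} H. Robbins, Asymptotically subminimax solutions of
compound statistical decision problems. \emph{Proc. Second Berkeley
Symp. Math. Statist. Probab.} (1951), 131--148.

\bibitem{RM} H. Robbins and S. Monro, A stochastic approximation
method. \emph{Ann. Math. Statist.} \textbf{22} (1951), 400--407.

\bibitem{RS} H. Robbins and D. Siegmund, A convergence theorem for non
negative almost supermartingales and some applications. In:
\emph{Optimizing Methods in Statistics}, Academic Press, 1971,
233--257.

\bibitem{Ru} D. Ruppert, Efficient estimations from a slowly
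convergent Robbins--Monro process. Technical Report 781, Cornell
University, 1988.

\bibitem{Stein} C. Stein, Efficient nonparametric testing and
estimation. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}
\textbf{1} (1956), 187--195.

\bibitem{Stone} C. J. Stone, Adaptive maximum likelihood estimators of
a location parameter. \emph{Ann. Statist.} \textbf{3} (1975),
267--284.

\bibitem{DUDE} T. Weissman, E. Ordentlich, G. Seroussi, S. Verd\'u and
M. J. Weinberger, Universal discrete denoising: known channel.
\emph{IEEE Trans. Inform. Theory} \textbf{51} (2005), 5--28.

\end{thebibliography}

\end{document}
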